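\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\wvar}{\overline{\mathrm{var}}}
\newcommand{\wP}{\overline{\mathbb{P}}}
\newcommand{\ind}[1]{\mathbb{I}\{#1\}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[Unbiased estimators beyond the canonical rate]{Unbiased estimators
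and multilevel Monte Carlo beyond the canonical rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Vihola (\emph{Oper.\ Res.}, 2018) showed that stratified unbiased
estimators are asymptotically as efficient as multilevel Monte Carlo
(MLMC) when their variance and expected cost are both finite. We
determine the price of unbiasedness without this restriction, among all
algorithms that sample the level differences. Let $M(t)$ be the mean
square error of optimally tuned MLMC with budget $t$. An unbiased
algorithm that exceeds the budget with probability at most $\delta$ has
worst-case variance at least $(1-\sqrt\delta)^2M(t/\delta)/\delta$.
Under an explicit rounding condition, $(1-\delta)M(t/\delta)/\delta$ is
asymptotically attainable. We obtain a necessary and sufficient
condition for unbiasedness to be asymptotically free, which holds in
particular for the rates of the Euler scheme. In slower regimes, the
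MLMC rate is attained without logarithmic losses, and an integral test
describes the possible tails of the cost.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

Multilevel Monte Carlo (MLMC), due to \citet{heinrich} and
\citet{giles08}, estimates an expectation by combining many cheap and
crude approximations with a few expensive and accurate ones. Its error
decays at the canonical square root rate if the variances of the level
differences decrease fast enough relative to their costs. Many common
methods, including the Euler scheme for stochastic differential
equations (SDEs), lead to slower rates; see \citet{giles15}.

The bias of MLMC can be removed by choosing the levels at random
\citep{mcleish,rhee-glynn}. The main theorem of \citet{vihola} shows
that the asymptotic variance is then that of MLMC, provided that the
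random levels are stratified. The efficiencies therefore agree when the
expected cost is finite. Later work includes a central limit theorem
under infinite stratification \citep{zheng-glynn}, exact conditions for
square integrability of the sum estimators \citep{kahale}, and a
comparison of parallel completion times \citep{wang}.

Less is known when variance and expected cost cannot both be finite.
\citet{rhee-glynn} keep the variance finite and bound the cost in
probability, which leaves extra logarithmic factors in the complexity.
\citet{zbg} find exact rates and limit laws for such averages of
independent estimators, and \citet{chada} let the sample size grow with
the level. \citet[\S 9]{vihola} leaves open how well unbiased
estimators can compete with MLMC in these regimes. The present paper
answers this question. To our knowledge, neither asymptotic equivalence
with MLMC at a slower than canonical rate, nor a matching lower bound
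for arbitrary unbiased algorithms, has been obtained before.

There are related results in other settings. \citet{detommaso} show
that their continuous level estimator has infinite error or infinite
expected cost outside the canonical regime, and \citet{paing} study the
expected cost of estimators with separate tolerances on bias and
variance. For a fixed sample size, \citet{liu-brown} prove that
informative unbiased estimators do not exist in singular problems, and
\citet{low} studies the trade-off between bias and variance. Our lower
bounds use classical devices: two-point and sequential information
inequalities \citep{chapman-robbins,wolfowitz}, a hypercube of
hypotheses \citep{assouad}, and the hardest one-dimensional subproblem
\citep{donoho}.

Sections \ref{sec:mlmc} and \ref{sec:debias} describe the MLMC
benchmark and the earlier debiasing result. Section \ref{sec:general}
defines the class of all unbiased algorithms. Our main result is Theorem
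\ref{thm:main} in Section \ref{sec:main}. It identifies the least
variance in this class, and states exactly when that variance is
asymptotically the error of MLMC. Section \ref{sec:new} gives explicit
estimators for exponential rates.

Section \ref{sec:cost} concerns the cost. Theorem \ref{thm:expected}
shows that no algorithm has finite variance and finite expected cost
beyond the range covered by \citet{vihola}, so any extension must
measure the cost differently. Theorem \ref{thm:tail} determines how
heavy the tail of the cost must be. Coupled levels are treated in
Section \ref{sec:coupled}, and Section \ref{sec:discussion} discusses
the scope of the results. The longer proofs are in the appendices.

Minimum and maximum are written $\wedge$ and $\vee$, and
$(x)_+=x\vee0$. We write $f\sim g$ if $f/g\to1$, and $f\asymp g$ if
$f/g$ is bounded away from zero and infinity. The letter $c$ denotes a
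positive constant whose value may change. A positive non-decreasing
function $f$ is \emph{slowly varying} if $f(2x)\sim f(x)$ as
$x\to\infty$, in which case $f(ax)\sim f(x)$ for all $a>0$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Multilevel Monte Carlo}
\label{sec:mlmc}

Let $Y_1,Y_2,\ldots$ approximate $Y$ in the sense that
$\E Y_i\to\E Y$, and let $Y_0=0$. Suppose that we can simulate variables
$\Delta_i$ with $\E\Delta_i=\E Y_i-\E Y_{i-1}$. The quantity of interest
is then
\[
  \theta:=\E Y=\sum_{i\ge1}\E\Delta_i .
\]
For an SDE, $Y_i$ is a payoff computed with $2^i$ time steps, and
$\Delta_i=Y_i-Y_{i-1}$ is computed from one Brownian path. The following
is assumed throughout, except where Section \ref{sec:coupled} modifies
it.

\begin{condition}
\label{cond:model}
The positive sequences $(\tau_i)$, $(v_i)$ and $(\kappa_i)$ are known,
with $\sum_i\tau_i<\infty$ and $\kappa_i\ge1$. One realisation of
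$\Delta_i$ costs $\kappa_i$. The law of $(\Delta_i)_{i\ge1}$ belongs to
the class $\cP$ of all laws of independent variables such that
\[
  |\E\Delta_i|\le\tau_i\qquad\text{and}\qquad\var(\Delta_i)\le v_i
  \qquad\text{for all }i\ge1.
\]
\end{condition}

Let $\Delta_i^{(j)}$ be independent copies of $\Delta_i$. Given a real
sequence $w$ with finite support, the weighted MLMC estimator is
\[
  \sum_{i:\,w_i\ne0}\frac{w_i}{n_i}\sum_{j=1}^{n_i}\Delta_i^{(j)}.
\]
Standard MLMC has $w_i=\ind{i\le m}$. Put
\[
  s_i:=\sqrt{v_i\kappa_i},\qquad A(w):=\sum_i|w_i|s_i,\qquad
  B(w):=\sum_i|1-w_i|\tau_i .
\]
The largest mean square error (MSE) over $\cP$ is
$\sum_iw_i^2v_i/n_i+B(w)^2$. If $\sum_in_i\kappa_i\le t$, the first term
is at least $A(w)^2/t$ by the Cauchy--Schwarz inequality, with equality
for $n_i=t|w_i|s_i/(\kappa_iA(w))$.

\begin{definition}
\label{def:M}
The \emph{idealised MLMC error} with budget $t>0$, and its
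work-normalised version, are
\[
  M(t):=\inf_w\bigg\{\frac{A(w)^2}{t}+B(w)^2\bigg\}
  \qquad\text{and}\qquad L(t):=tM(t).
\]
\end{definition}

No choice of levels, weights and sample sizes gives a worst-case MSE
below $M(t)$. The function $L$ is non-decreasing, and it can be
estimated through
\[
  G(x):=\sum_{i\ge1}s_i\wedge(x\tau_i).
\]

\begin{lemma}
\label{lem:G}
We have $G(\sqrt t)^2/2\le L(t)\le G(\sqrt t)^2$. The function $L$ is
slowly varying if and only if $G$ is, and then $L(t)\sim G(\sqrt t)^2$.
\end{lemma}
\begin{proof}
Minimising term by term gives $G(x)=\inf_w\{A(w)+xB(w)\}$. For
$\epsilon>0$ we have
$(A+\epsilon xB)^2/(1+\epsilon^2)\le A^2+x^2B^2\le(A+xB)^2$, and hence
\[
  \frac{G(\epsilon x)^2}{1+\epsilon^2}\le L(x^2)\le G(x)^2
  \le(1+\epsilon^2)L(x^2/\epsilon^2).
\]
Take $\epsilon=1$ for the first claim. If either function is slowly
varying, letting $x\to\infty$ and then $\epsilon\to0$ gives
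$L(x^2)\sim G(x)^2$.
\end{proof}

\begin{example}[Exponential rates]
\label{ex:rates}
Let $\tau_i=c_12^{-\alpha i}$, $v_i=c_22^{-\beta i}$ and
$\kappa_i=c_32^{\gamma i}$ with $\alpha,\beta,\gamma>0$, and put
\[
  \lambda:=\gamma+(2\alpha-\beta)_+,\qquad\rho:=2\alpha/\lambda .
\]
Exactly one of the following regimes occurs:
\begin{enumerate}
\item[(R1)] $\gamma<\beta\wedge2\alpha$;
\item[(R2)] $\gamma=\beta\le2\alpha$;
\item[(R3)] $\beta<\gamma\wedge2\alpha$;
\item[(R4)] $2\alpha\le\beta\wedge\gamma$, and $2\alpha,\beta,\gamma$
  are not all equal.
\end{enumerate}
The Euler scheme with Lipschitz coefficients and payoff has
$\beta=\gamma=1$ and $\alpha\ge1/2$ \citep{giles08}, which is (R2).

In (R1), $G$ is bounded. In (R2),
$G(x)=\sqrt{c_2c_3}\,\alpha^{-1}\log_2x+O(1)$. In (R3), the geometric
sequences $s_i$ and $x\tau_i$ cross where $2^{\lambda i}\asymp x^2$, so
$G(x)\asymp x^{1-\rho}$ with $\rho<1$. Lemma \ref{lem:G} gives, in these
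three regimes respectively,
\begin{equation}
  M(t)\sim\frac{(\sum_is_i)^2}{t},\qquad
  M(t)\sim\frac{c_2c_3(\log_2t)^2}{4\alpha^2t},\qquad
  M(t)\asymp t^{-\rho}.
  \label{eq:M-rates}
\end{equation}

In (R3) and (R4), let $X_m$ be the standard MLMC estimator with $m$
levels and
$n_i=\lceil2^{\lambda m}s_i/(\kappa_i\sum_{l\le m}s_l)\rceil$. In both
regimes $(\sum_{l\le m}s_l)^2\le c2^{(\lambda-2\alpha)m}$, so
\begin{equation}
  \text{the cost of $X_m$ is at most }c2^{\lambda m}
  \quad\text{and}\quad\E(X_m-\theta)^2\le c2^{-2\alpha m}.
  \label{eq:Xm}
\end{equation}
Thus MLMC with integer sample sizes has MSE $O(t^{-\rho})$. This order
is sharp in (R4) as well, because the levels with $\kappa_i>t$ cannot be
sampled and $\sum_{\kappa_i>t}\tau_i\asymp t^{-\rho/2}$.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Debiasing techniques}
\label{sec:debias}

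The single term estimator of \citet{rhee-glynn} is $\Delta_R/p_R$, where
$R$ is an independent level with $\P(R=i)=p_i>0$. \citet{vihola} embeds
it in the family
\begin{equation}
  Z=\sum_{i\ge1}\frac1{\E N_i}\sum_{j=1}^{N_i}\Delta_i^{(j)},
  \label{eq:scheme}
\end{equation}
where the random sample sizes $N_i$ are independent of the
$\Delta_i^{(j)}$. We quote the single term case of the main result for
comparison. It is not used in our proofs.

\begin{theorem}[Vihola 2018, Theorem 19 and Propositions 21 and 22]
\label{thm:vihola}
Suppose that $\sum_i\E\Delta_i^2/p_i<\infty$. Let $Z^{(n)}$ be
\eqref{eq:scheme}, where $N_i$ counts the occurrences of $i$ in a
uniformly stratified or residual sample of size $n$ from $(p_i)$. Let
$Z^{(n)}_{\mathrm{ML}}$ be MLMC with $n_i=\lfloor np_i\rfloor$. Then
\[
  \lim_{n\to\infty}n\,\var(Z^{(n)})
  =\lim_{n\to\infty}n\,\var(Z^{(n)}_{\mathrm{ML}})
  =\sum_{i\ge1}\frac{\var(\Delta_i)}{p_i},
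\]
and both expected costs, divided by $n$, converge to
$\sum_ip_i\kappa_i$.
\end{theorem}

This compares efficiencies only if $\sum_ip_i\kappa_i<\infty$. In
Example \ref{ex:rates}, the two summability conditions can hold
throughout $\cP$ only in (R1).

\begin{remark}
\label{rem:fixed}
In (R2), no choice of $(p_i)$ makes $Z^{(n)}$ as efficient as MLMC, even
in order of magnitude. Finite variance on $\cP$ requires
$\sum_iv_i/p_i<\infty$. The Cauchy--Schwarz inequality over
$m/2<i\le m$ then gives $m^{-2}\sum_{i\le m}p_i\kappa_i\to\infty$. Since
$N_i\ge np_i-2$, taking $m=\lfloor\gamma^{-1}\log_2n\rfloor$ shows that
the cost divided by $n(\log n)^2$ tends to infinity. The worst-case
variance is at least $v_1/n$, an accuracy which MLMC reaches at cost
$O(n(\log n)^2)$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{General unbiased algorithms}
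\label{sec:general}

We now allow any adaptive choice of levels, any stopping rule and any
function of the samples as the output.

\begin{definition}
\label{def:algorithm}
An \emph{algorithm} starts from an independent random seed. At each step
it either draws a fresh copy of some $\Delta_i$, or stops and returns a
number $Z$. These decisions, and $Z$, are measurable functions of the
seed and the values drawn so far. If $N_i$ copies of $\Delta_i$ are
drawn, the cost is $K:=\sum_iN_i\kappa_i$. The algorithm is
\emph{unbiased} if, for every law in $\cP$, it stops almost surely and
$\E Z=\theta$.
\end{definition}

Write $\wvar$, $\wP$ and $\overline{\E}$ for the suprema of variances,
probabilities and expectations over $\cP$. For $t>0$ and
$\delta\in(0,1)$, define
\[
  V(t,\delta):=\inf\big\{\wvar(Z):\ Z\text{ is unbiased and }
  \wP(K>t)\le\delta\big\}.
\]

Our estimators use batches whose size may grow with the level, a device
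used by \citet{chada}. Let $b_i:=\lceil v_i/\tau_i^2\rceil$, and let
$\bar\Delta_i$ be the average of $b_i$ fresh copies of $\Delta_i$. Then
\begin{equation}
  \E\bar\Delta_i^2\le2\tau_i^2 .
  \label{eq:batch}
\end{equation}

\begin{proposition}
\label{prop:mix}
Suppose that an algorithm returns a square integrable $X$ with
$\E X=\sum_iw_i\E\Delta_i$ throughout $\cP$, where $w$ is known and has
finite support. For any $\delta\in(0,1)$ and $\eta>0$, there is an
unbiased algorithm which with probability $1-\delta$ only computes and
returns $X$, and which satisfies, throughout $\cP$,
\[
  \var(Z)\le(1-\delta)\bigg[\var(X)+\frac{(\E X-\theta)^2}{\delta}\bigg]
  +\eta .
\]
\end{proposition}
\begin{proof}
Put $w_i':=(1-(1-\delta)w_i)/\delta$ and $p_i:=\tau_i/\sum_l\tau_l$. Let
$C$ be the average of $n$ independent copies of $w'_R\bar\Delta_R/p_R$,
where $\P(R=i)=p_i$. Its cost is almost surely finite, and
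$\E C-\E X=(\theta-\E X)/\delta$. By \eqref{eq:batch},
\[
  \var(C)\le\frac2n\,\sup_i(w_i')^2\Big(\sum_i\tau_i\Big)^2,
\]
which is at most $\eta$ for large $n$. Toss an independent coin, and
return $X$ with probability $1-\delta$ and $C$ otherwise. The result has
mean $\theta$ and variance
$(1-\delta)\var(X)+\delta\var(C)+\delta(1-\delta)(\E C-\E X)^2$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Asymptotic efficiency}
\label{sec:main}

The sample sizes behind $M(t)$ need not be integers. The next condition
ensures that they can be rounded up, rounded at random or set to zero
with negligible effect.

\begin{condition}
\label{cond:round}
With $x_i:=1\wedge\sqrt{\kappa_i/t}$,
\[
  \Gamma(t):=\sum_{i\ge1}x_i\bigg(x_i\wedge\frac{\tau_i}{\sqrt{M(t)}}\bigg)
  \longrightarrow0\qquad\text{as }t\to\infty .
\]
\end{condition}

We say that \emph{unbiasedness is asymptotically free} if there are
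unbiased algorithms $Z_t$, defined for all large $t$ and with costs
$K_t$, such that
\begin{equation}
  \wvar(Z_t)\sim M(t)\qquad\text{and}\qquad\wP(K_t>t)\to0 .
  \label{eq:free}
\end{equation}

\begin{theorem}
\label{thm:main}
Assume Condition \ref{cond:model}.
\begin{enumerate}[(i)]
\item For all $t>0$ and $\delta\in(0,1)$,
\[
  V(t,\delta)\ge(1-\sqrt\delta)^2\,\frac{M(t/\delta)}{\delta}.
\]
\item If Condition \ref{cond:round} holds, then for each
$\delta\in(0,1)$, as $t\to\infty$,
\[
  V(t,\delta)\le\big(1-\delta+o(1)\big)\,\frac{M(t/\delta)}{\delta}.
\]
\item Unbiasedness is asymptotically free if and only if $G$ is slowly
varying and Condition \ref{cond:round} holds. In that case
$t\,\wvar(Z_t)\sim G(\sqrt t)^2$.
\end{enumerate}
\end{theorem}

\noindent Appendix \ref{app:main} contains the proof.

Since $M(t/\delta)/\delta=L(t/\delta)/t$, parts (i) and (ii) have a
simple interpretation for small $\delta$. The best unbiased algorithm
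with budget $t$ has the work-normalised error that MLMC has with the
larger budget $t/\delta$.

\begin{remark}
\label{rem:canonical}
Suppose that Theorem \ref{thm:vihola} applies throughout $\cP$ with
$\sum_ip_i\kappa_i<\infty$. By the Cauchy--Schwarz inequality,
$\sum_is_i$ and $\sum_i\tau_i\sqrt{\kappa_i}$ are finite. Then $G$ is
bounded, hence slowly varying, and
\[
  \Gamma(t)\le\sum_i\frac{\kappa_i}{t}\wedge
  \frac{\tau_i\sqrt{\kappa_i}}{\sqrt{L(t)}}\longrightarrow0
\]
by dominated convergence. Part (iii) gives
$t\,\wvar(Z_t)\to(\sum_is_i)^2$. This is at most the worst-case product
$(\sum_iv_i/p_i)(\sum_ip_i\kappa_i)$ of variance and cost in Theorem
\ref{thm:vihola}. The efficiency conclusion of that theorem thus belongs
to the case of bounded $G$.
\end{remark}

\begin{corollary}
\label{cor:rates}
Consider Example \ref{ex:rates}. Unbiasedness is asymptotically free in
\textup{(R1)} and \textup{(R2)}. In the other regimes, for
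$\delta\le1/2$ and $t\ge t_0(\delta)$,
\[
  V(t,\delta)\asymp
  \begin{cases}
  \delta^{-(1-\rho)}\,t^{-\rho}&\text{in \textup{(R3)}},\\
  \delta^{-1}\,t^{-\rho}&\text{in \textup{(R4)}},
  \end{cases}
\]
with constants independent of $t$ and $\delta$.
\end{corollary}
\begin{proof}
For any $a>0$ and large $t$,
\[
  \Gamma(t)\le\sum_{\kappa_i\le at}\frac{\kappa_i}t
  +\sum_{\kappa_i>at}\frac{\tau_i}{\sqrt{M(t)}}
  \le ca+\frac{c(at)^{-\alpha/\gamma}}{\sqrt{M(t)}} .
\]
By \eqref{eq:M-rates}, the last term tends to zero in (R1)--(R3). So
Condition \ref{cond:round} holds there, and Theorem \ref{thm:main}
applies.

In (R4), the upper bound follows from \eqref{eq:Xm} and Proposition
\ref{prop:mix}. For the lower bound, apply Lemma \ref{lem:info} in
Appendix \ref{app:info} with $u=0$ to Gaussian levels with means
$\sigma\tau_i\ind{\kappa_i>t}$. Here $I=0$ on $\{K\le t\}$, so
$V(t,\delta)\ge(\delta^{-1}-1)(\sum_{\kappa_i>t}\tau_i)^2$.
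\end{proof}

In (R3), an unbiased algorithm with overrun probability $\delta$
therefore needs a budget larger than that of MLMC by a factor of exact
order $\delta^{-(\gamma-\beta)/(2\alpha)}$. This factor does not grow
with the required accuracy.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{New unbiased estimators}
\label{sec:new}

Theorem \ref{thm:main} does not control the size of an overrun. The
following estimator does, under the rates of Example \ref{ex:rates}. Like
the hybrid scheme of \citet[Example 11]{vihola}, it adds a random tail
to an MLMC estimator.

\begin{definition}[Batched tail estimator]
\label{def:batched}
Given $m$, sample sizes $n_1,\ldots,n_m$ and $\delta\in(0,1]$, let
$\xi_k$ be independent Bernoulli variables with means
$\pi_k:=1\wedge(\delta k^22^{-2\alpha k})$, and set
\[
  Z:=\sum_{i=1}^m\frac1{n_i}\sum_{j=1}^{n_i}\Delta_i^{(j)}
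  +\sum_{k\ge1}\frac{\xi_k}{\pi_k}\bar\Delta_{m+k}.
\]
The batch $\bar\Delta_{m+k}$ is simulated only if $\xi_k=1$.
\end{definition}

\begin{proposition}
\label{prop:batched}
The batched tail estimator is unbiased.
\begin{enumerate}[(i)]
\item In \textup{(R2)}, put $\ell:=\log_2t$ and choose
\[
  m=\Big\lfloor\frac{\log_2(t/\ell)}{2\alpha}\Big\rfloor,\qquad
  n_i=\Big\lceil\frac{t-\sum_{l\le m}\kappa_l}{m\kappa_i}\Big\rceil,
  \qquad\delta=\ell^{-1/2}.
\]
Then \eqref{eq:free} holds, and $\E|K_t/t-1|^r\to0$ for all
$r\in(0,1)$.
\item In \textup{(R3)} and \textup{(R4)}, take $\delta=1$,
$m=\lfloor\lambda^{-1}\log_2t\rfloor$ and the sample sizes of $X_m$.
Then $\wvar(Z_t)=O(t^{-\rho})$, and $\E(K_t/t)^r=O(1)$ for all
$r\in(0,\rho)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Since $\sum_k\pi_k\le c\delta$, almost surely only finitely many $\xi_k$
are non-zero. The tail terms are independent, with means
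$\E\Delta_{m+k}$. By \eqref{eq:batch}, their variances sum to at most
\begin{equation}
  \sum_k2\tau_{m+k}^2/\pi_k\le c2^{-2\alpha m}/\delta .
  \label{eq:tailvar}
\end{equation}
The series therefore converges in $L^2$, and $\E Z=\theta$.

Let $K'$ be the cost of the tail. We have
$b_i\kappa_i\le c2^{\lambda i}$, and $\rho\le1$ in (R2)--(R4). For
$0<r<\rho$, subadditivity of $x\mapsto x^r$ gives
\begin{equation}
  \E(K')^r\le c\sum_k\pi_k2^{\lambda r(m+k)}\le c\delta2^{\lambda rm},
  \qquad\text{and also}\qquad\P(K'>0)\le c\delta .
  \label{eq:tailcost}
\end{equation}
Together with \eqref{eq:Xm}, this proves (ii).

In (i), $\lambda=2\alpha$ and $2^{2\alpha m}\asymp t/\ell$, so
$t':=t-\sum_{l\le m}\kappa_l\sim t$. The first $m$ levels cost between
$t'$ and $t$, and their variance is at most $c_2c_3m^2/t'\sim M(t)$. The
bound \eqref{eq:tailvar} is $O(\ell^{3/2}/t)=o(M(t))$, and
\eqref{eq:tailcost} gives the claims on $K_t$. Finally,
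$\wvar(Z_t)\ge(1-o(1))M(t)$ by Theorem \ref{thm:main}(i), because $L$ is
non-decreasing.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Expected cost and distribution of the cost}
\label{sec:cost}

It is natural to ask whether the cost in Theorem \ref{thm:main} could be
controlled in expectation. This is possible only where Theorem
\ref{thm:vihola} already applies.

\begin{theorem}
\label{thm:expected}
Under Condition \ref{cond:model}, the following are equivalent.
\begin{enumerate}[(i)]
\item $\sum_i\sqrt{(v_i+\tau_i^2)\kappa_i}<\infty$.
\item Some distribution $(p_i)$ has $\sum_i(v_i+\tau_i^2)/p_i<\infty$
and $\sum_ip_i\kappa_i<\infty$.
\item Some unbiased algorithm has finite variance and finite expected
cost under each law in $\cP$.
\end{enumerate}
\end{theorem}

No uniformity over $\cP$ is required in (iii). Note that (i) fails when
$\gamma=2\alpha<\beta$, although MLMC then has the canonical rate by
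\eqref{eq:Xm}.

The next result describes which tails of the cost are compatible with
the MLMC rate.

\begin{theorem}
\label{thm:tail}
Consider \textup{(R3)} or \textup{(R4)}.
\begin{enumerate}[(i)]
\item Every unbiased algorithm with $\wvar(Z)<\infty$ has
$\overline{\E}K^\rho=\infty$.
\item Let $W\ge1$ be a finite random variable. Put
$\psi(x):=\E[1\wedge(W/x)]$ in \textup{(R3)} and $\psi(x):=\P(W>x)$ in
\textup{(R4)}. There are unbiased algorithms $Z_t$ with
\[
  \wvar(Z_t)=O(t^{-\rho})\quad\text{and}\quad
  \limsup_{t\to\infty}\wP(K_t>xt)\le\P(W>x)\quad\text{for all }x>0
\]
if and only if
\[
  \int_1^\infty\frac{\mathrm{d}x}{x^{1+\rho}\,\psi(x)}<\infty .
\]
\end{enumerate}
\end{theorem}

\noindent The two theorems are proved in Appendices \ref{app:expected}
and \ref{app:tail}.

Part (i) shows that the range of moments in Proposition
\ref{prop:batched}(ii) cannot be enlarged. By part (ii), a tail
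$\P(W>x)\asymp x^{-\rho}(\log x)^q$ is attainable exactly when $q>1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Generalised scheme and coupled levels}
\label{sec:coupled}

Theorem 19 of \citet{vihola} also covers the coupled sum estimator, in
which one simulation produces $\Delta_1,\ldots,\Delta_k$ jointly. The
following model includes such simulations, and also allows further
knowledge of the means.

\begin{condition}
\label{cond:coupled}
A collection of finite sets $a\subset\N$ covers $\N$. A draw from $a$
costs $\kappa_a\ge1$ and returns a fresh copy of $(\Delta_i)_{i\in a}$.
The class $\cP$ consists of the laws such that
$(\E\Delta_i)_{i\ge1}\in\cH$ and
$\var(\sum_iw_i\Delta_i)\le w^T\Sigma w$ for all finitely supported $w$.
Here $\cH$ is a non-empty closed convex symmetric subset of the box
$\{d\in\ell^1:|d_i|\le\tau_i\}$, where $\sum_i\tau_i<\infty$. The finite
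principal submatrices of $\Sigma$ are positive definite, and
$v_i:=\Sigma_{ii}$.
\end{condition}

A \emph{design} for $w$ is a finite decomposition $w=\sum_aw^{(a)}$,
with $w^{(a)}$ supported on $a$. Its \emph{size} is $\sum_aA_a$, where
$A_a:=(\kappa_a\,w^{(a)T}\Sigma w^{(a)})^{1/2}$. Let $A(w)$ be the
infimum of the sizes, and let
$B(w):=\max_{d\in\cH}\sum_i(1-w_i)d_i$. Then $A(w)^2/t$ is the variance
under optimal allocation, as in \citet{elfving} and \citet{schaden}.
Define $M$, $L$ and $V$ as before.

\begin{condition}
\label{cond:round2}
We have $M(t)>0$. For each $t$ there is a vector $w$ with a design such
that, as $t\to\infty$,
\[
  \frac1t\Big(\sum_aA_a\Big)^2+B(w)^2\sim M(t)
  \qquad\text{and}\qquad\sum_{a:\,w^{(a)}\ne0}\kappa_a=o(t).
\]
\end{condition}

\begin{theorem}
\label{thm:coupled}
Under Condition \ref{cond:coupled}, the bound in Theorem
\ref{thm:main}(i) holds. If Condition \ref{cond:round2} also holds, then
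so does the bound in Theorem \ref{thm:main}(ii), and unbiasedness is
asymptotically free if and only if $L$ is slowly varying.
\end{theorem}

\begin{corollary}
\label{cor:coupled}
Take the rates of Example \ref{ex:rates} with $\beta<2\alpha$. Let $\cH$
be the whole box, and let the available sets be $\{1,\ldots,k\}$, with
costs $\kappa_k$. Suppose that for some $c_0\ge1$ and all finitely
supported $w$,
\[
  c_0^{-1}\sum_iw_i^2v_i\le w^T\Sigma w\le c_0\sum_iw_i^2v_i .
\]
Then Condition \ref{cond:round2} holds, and unbiasedness is
asymptotically free if and only if $\beta\ge\gamma$.
\end{corollary}

\noindent Both statements are proved in Appendix \ref{app:coupled}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Discussion}
\label{sec:discussion}

Apart from rounding, the equivalence between unbiased estimators and
MLMC holds exactly when the work-normalised error of MLMC is slowly
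varying. This is much weaker than the canonical rate. For the rates of
the Euler scheme, Proposition \ref{prop:batched} attains the leading
constant of optimally tuned MLMC, whereas stratification of a fixed
distribution loses an unbounded factor (Remark \ref{rem:fixed}). For
polynomially slower rates the order of MLMC is retained, but the cost
must have a heavy tail.

The lower bounds are worst-case statements, and their proofs use only
Gaussian laws. They concern algorithms which see the problem through
samples of the level differences. They do not rule out better methods
for a particular model, such as exact simulation. The upper bounds hold
for every law in $\cP$, but the tuning uses the bounds $\tau_i$ and
$v_i$, and the level costs are taken to be deterministic.

Some questions remain. For fixed $\delta$, we have not closed the gap
between $(1-\sqrt\delta)^2$ and $1-\delta$. We have also not considered
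tuning from pilot runs. The results are asymptotic and have not been
tested numerically. In (R2) our error terms decay only logarithmically,
so the behaviour at moderate budgets needs separate study.

\appendix

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Information and duality lemmas}
\label{app:info}

\begin{lemma}
\label{lem:info}
Let $\sigma$ be uniform on $\{-1,1\}$, and let $\F_n$ be generated by
observations $O_0,\ldots,O_n$, with $O_0$ independent of $\sigma$. For
$n\ge1$, consider the two conditional laws of $O_n$ given $\F_{n-1}$ and
$\sigma=\pm1$. Suppose that both Kullback--Leibler divergences between
them are at most $2\iota_n$, where $\iota_n$ is finite and
$\F_{n-1}$-measurable. Put $I:=\sum_n\iota_n$ and
$S:=\E(\sigma\mid\F_\infty)$. Then, for every $u\ge0$,
\begin{equation}
  \E S^2\le\E(I\wedge u)+\P(I>u).
  \label{eq:info1}
\end{equation}
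If $Z$ is $\F_\infty$-measurable and $\E(Z\mid\sigma)=\sigma\omega$ for
a constant $\omega\neq0$, then
\begin{equation}
  \E Z^2\ge\frac{\omega^2}{u+\P(I>u)} .
  \label{eq:info2}
\end{equation}
\end{lemma}
\begin{proof}
The stopping time $T:=\inf\{n\ge0:\iota_1+\cdots+\iota_{n+1}>u\}$ is
finite exactly when $I>u$. Put $S_n:=\E(\sigma\mid\F_{T\wedge n})$. On
$\F_{T\wedge n}$, the measures $\P(\,\cdot\mid\sigma=\pm1)$ have
densities $1\pm S_n$ with respect to $\P$. The sum of the two
divergences between them is thus
\[
  \E\Big[2S_n\log\frac{1+S_n}{1-S_n}\Big]\ge4\E S_n^2 .
\]
By the chain rule, the same sum is at most
$4\E\sum_{k\le T\wedge n}\iota_k\le4\E(I\wedge u)$. Now $S_n\to S$ on
$\{T=\infty\}$ and $|S|\le1$, so Fatou's lemma gives \eqref{eq:info1}.
If $\E Z^2<\infty$, then $\omega=\E(Z\sigma)=\E(ZS)$, and
\eqref{eq:info2} follows from the Cauchy--Schwarz inequality.
\end{proof}

Unless stated otherwise, we take $O_0$ to be the seed and $O_n$ the
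$n$th draw. After the algorithm stops, the observations are constant and
$\iota_n=0$. By \emph{Gaussian levels with means $d_i$} we mean
$\Delta_i\sim N(d_i,v_i)$. If the means are $\sigma d_i$, a draw at level
$i$ has $\iota_n=d_i^2/v_i$. An unbiased $Z$ then has $\omega=\sum_id_i$
and $\E Z^2\le\wvar(Z)+\omega^2$.

\begin{lemma}
\label{lem:cube}
Fix $k\ge0$ and signs $\sigma_1,\ldots,\sigma_k$, and let
$(\sigma_i)_{i>k}$ be independent uniform signs. Run an unbiased
algorithm on Gaussian levels with means $\sigma_i\tau_i$. Then, with
expectations also taken over the signs,
\[
  \E\,\var\big(Z\mid(\sigma_i)_{i\ge1}\big)
  \ge\sum_{i>k}\tau_i^2\Big(\frac1{2q_i}-1\Big)_+,
  \qquad q_i:=\E\Big[1\wedge\frac{N_i\tau_i^2}{v_i}\Big].
\]
\end{lemma}
\begin{proof}
We may assume that the left side is finite. For $i>k$, put
$S_i:=\E(\sigma_i\mid\F_\infty)$. The likelihood of the first $n$ draws
is a product of factors, each involving one sign. The signs are
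therefore conditionally independent given $\F_n$, and by martingale
convergence also given $\F_\infty$. Hence
$\E(S_iS_l)=\E(\sigma_i\sigma_l)=0$ for $i\ne l$.

Also $\E S_i=0$, and unbiasedness gives
$\E(ZS_i)=\E(Z\sigma_i)=\tau_i$. By Bessel's inequality,
\[
  \E\,\var\big(Z\mid(\sigma_i)_{i\ge1}\big)
  =\var(Z)-\sum_{i>k}\tau_i^2
  \ge\sum_{i>k}\tau_i^2\Big(\frac1{\E S_i^2}-1\Big),
\]
and each term is non-negative. Apply \eqref{eq:info1} to $\sigma_i$ with
$u=1$, including the other signs in $O_0$, which cannot decrease
$\E S_i^2$. Then $I=N_i\tau_i^2/v_i$, so $\E S_i^2\le2q_i$.
\end{proof}

The last lemma holds under Condition \ref{cond:coupled}, and also under
Condition \ref{cond:model} with $\cH$ the whole box. In both cases $A$
is a seminorm and $\cH$ is compact in $\ell^1$.

\begin{lemma}
\label{lem:dual}
For each $T>0$ there are $z\in[0,1]$ and $h\in z\cH$ such that
$\sum_ih_i=\sqrt{M(T)}$ and
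\[
  \Big|\sum_iw_ih_i\Big|\le\sqrt{(1-z^2)/T}\;A(w)
  \qquad\text{for all finitely supported }w.
\]
\end{lemma}
\begin{proof}
The set $D:=\{(z,h):z\in[0,1],\,h\in z\cH\}$ is compact and convex. The
function
\[
  F(w;z,h):=\sqrt{(1-z^2)/T}\,A(w)+\sum_i(1-w_i)h_i
\]
is convex in $w$, and concave and continuous on $D$. Under these
conditions, the minimax theorem of \citet{fan} states that
$\inf_w\max_DF=\max_D\inf_wF$. Here
$\max_DF=(A(w)^2/T+B(w)^2)^{1/2}$, so some $(z,h)\in D$ has
$\inf_wF(w;z,h)=\sqrt{M(T)}$.

The function $w\mapsto F(w;z,h)-\sum_ih_i$ is positively homogeneous and
bounded below. It is therefore non-negative, with infimum zero. Both
claims follow, using $A(-w)=A(w)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

\subsection*{Part (i)}
Let $Z$ be unbiased with $\wP(K>t)\le\delta$. Take $(z,h)$ from Lemma
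\ref{lem:dual} with $T=t/\delta$. Choosing unit vectors for $w$ gives
\begin{equation}
  h_i^2/v_i\le\kappa_i(1-z^2)/T .
  \label{eq:h}
\end{equation}
Put $y_0:=\sqrt\delta/(1-\sqrt\delta)$ and $y:=z^2\vee y_0$. Gaussian
levels with means $\sigma h_i/\sqrt y$ belong to $\cP$, because
$z\le\sqrt y$. By \eqref{eq:h}, on $\{K\le t\}$ we have
$I\le u:=\delta(1-z^2)/y$. Now \eqref{eq:info2}, with
$\omega^2=M(T)/y$, yields
\begin{align*}
  \wvar(Z)\ge\frac{M(T)}y\Big(\frac1{u+\delta}-1\Big)
  &=\frac{M(T)}\delta\Big(\frac1{1-z^2+y}-\frac\delta y\Big)\\
  &\ge\frac{M(T)}\delta\Big(\frac1{1+y_0}-\frac\delta{y_0}\Big)
  =\frac{M(T)}\delta(1-\sqrt\delta)^2 .
\end{align*}

\subsection*{Part (ii)}
Write $\varepsilon:=\sqrt{M(t)}$ and $a:=\Gamma(t)^{1/3}$, and take $t$
so large that $a<\delta\wedge\frac14$. Note that
\[
  M_\delta:=\frac{M(t/\delta)}\delta
  =\inf_w\Big\{\frac{A(w)^2}t+\frac{B(w)^2}\delta\Big\}\ge\varepsilon^2 .
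\]
Choose $w$ attaining this infimum up to a factor $1+o(1)$. We may take
$w_i\in[0,1]$, since clipping increases neither $A$ nor $B$.

First we discard the levels with $x_i>a$. For such a level
$x_i^2>\Gamma(t)$, so its term in $\Gamma(t)$ must be
$x_i\tau_i/\varepsilon$. Consequently,
\begin{equation}
  \sum_{i:\,x_i>a}\tau_i\le\varepsilon\Gamma(t)/a=a^2\varepsilon .
  \label{eq:drop}
\end{equation}

The other levels have $\kappa_i=tx_i^2\le a^2t$. Divide those with
$w_i>0$ into the set $J_0$, where $x_i\le\tau_i/\varepsilon$, and the
set $J_1$, where $x_i>\tau_i/\varepsilon$. Put
\[
  \mu_i^0:=(1-2\sqrt a)\frac{t\,w_is_i}{\kappa_iA(w)},\qquad
  \mu_i:=\begin{cases}
  \lceil\mu_i^0\rceil,&i\in J_0,\\
  \mu_i^0+\tau_i/(\varepsilon x_i),&i\in J_1.
  \end{cases}
\]
Let $N_i\in\{\lfloor\mu_i\rfloor,\lceil\mu_i\rceil\}$ be independent
with means $\mu_i$. Then $\var(N_i)\le\mu_i$, and $N_i$ is constant for
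$i\in J_0$. Define
\[
  X:=\sum_{i\in J_0\cup J_1}\frac{w_i}{\mu_i}\sum_{j=1}^{N_i}\Delta_i^{(j)} .
\]

On both sets, $\kappa_i(\mu_i-\mu_i^0)$ is at most $t$ times the $i$th
term of $\Gamma(t)$. The cost $K$ of $X$ therefore satisfies
\[
  \E K\le(1-2\sqrt a+a^3)t\le(1-\sqrt a)t,\qquad
  \var(K)\le\sum_i\kappa_i^2\mu_i\le a^2t^2 ,
\]
and Chebyshev's inequality gives $\P(K>t)\le a$. Moreover,
\[
  \var(X)\le\sum_{i\in J_0\cup J_1}\frac{w_i^2v_i}{\mu_i}
  +\sum_{i\in J_1}\frac{\tau_i^2}{\mu_i}
  \le\frac{A(w)^2}{(1-2\sqrt a)t}+\varepsilon^2\Gamma(t),
\]
and $|\E X-\theta|\le B(w)+a^2\varepsilon$ by \eqref{eq:drop}.

Apply Proposition \ref{prop:mix} with $\delta-a$ in place of $\delta$
and with $\eta=a\varepsilon^2$. The resulting unbiased algorithm exceeds
the budget with probability at most $\delta$. Since $a\to0$ and
$\varepsilon^2\le M_\delta$, its worst-case variance is at most
$(1-\delta+o(1))M_\delta$.

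\subsection*{Part (iii), sufficiency}
By Lemma \ref{lem:G}, $L$ is slowly varying, so
$M(t/\delta)/\delta\sim M(t)$ for each $\delta$. By (ii), there are
$t_k\uparrow\infty$ such that $V(t,1/k)<M(t)$ for $t\ge t_k$ and
$k\ge2$. Put $\delta_t:=1/k$ for $t\in[t_k,t_{k+1})$. We obtain unbiased
$Z_t$ with $\wvar(Z_t)\le M(t)$ and $\wP(K_t>t)\le\delta_t\to0$. By (i),
\begin{equation}
  t\,\wvar(Z_t)\ge(1-\sqrt{\delta_t})^2L(t/\delta_t)
  \ge(1-\sqrt{\delta_t})^2L(t).
  \label{eq:sandwich}
\end{equation}
Thus \eqref{eq:free} holds, and $L(t)\sim G(\sqrt t)^2$ by Lemma
\ref{lem:G}.

\subsection*{Part (iii), necessity}
Assume \eqref{eq:free} and put $\delta_t:=\wP(K_t>t)\vee t^{-1}$. Then
\eqref{eq:sandwich} gives $L(t/\delta_t)\sim L(t)$. As $L$ is
non-decreasing and $\delta_t\to0$, the function $L$ is slowly varying,
and so is $G$.

Suppose that Condition \ref{cond:round} fails. Then
$\Gamma(t)\wedge1\to4b$ along a sequence $t\to\infty$, for some
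$b\in(0,\frac14]$. We work along this sequence, with
$\varepsilon=\sqrt{M(t)}$. Define
\[
  g_i:=\frac{\tau_i}2\wedge\frac{s_i}{\sqrt t},\qquad
  h_i:=\frac{(\varepsilon x_i)\wedge\tau_i}{2(1\vee\Gamma(t))} .
\]
Then $g_i+h_i\le\tau_i$, and
\[
  \sum_ig_i=\frac{G(\sqrt t/2)}{\sqrt t}\sim\varepsilon,\qquad
  \sum_ih_ix_i=\frac{\varepsilon(\Gamma(t)\wedge1)}2\sim2b\varepsilon,
  \qquad\sum_ih_i^2\le\frac{\varepsilon^2}4 .
\]

Given a uniform sign $\sigma$, let $\chi_i$ be independent signs with
means $\sigma bx_i$. Fix $\Lambda>1$, and run $Z=Z_{t/\Lambda}$ on
Gaussian levels with means $\sigma g_i+\chi_ih_i$. By unbiasedness,
$\E(Z\mid\sigma)=\sigma\omega$, where
\[
  \omega=\sum_i(g_i+bx_ih_i)\sim(1+2b^2)\varepsilon,
  \qquad\text{and}\qquad
  \E Z^2\le\wvar(Z)+\omega^2+\frac{\varepsilon^2}4 .
\]

Let the observation for a draw at level $i$ consist of the drawn value
together with $\chi_i$. At the first visit to level $i$, the sign
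$\chi_i$ has conditional mean $\sigma y$, where $y=bx_i\le\frac14$. It
contributes the divergence $y\log\frac{1+y}{1-y}\le4y^2$. At later
visits it contributes nothing. Given $\chi_i$, the drawn value
contributes $2g_i^2/v_i$. Since $x_i^2\le\kappa_i/t$ and
$g_i^2/v_i\le\kappa_i/t$, we may take $\iota_n=(1+2b^2)\kappa_i/t$.

Apply \eqref{eq:info2} with $u=(1+2b^2)/\Lambda$, so that
$\P(I>u)\le\delta_{t/\Lambda}\to0$. We have
$\wvar(Z)\sim M(t/\Lambda)\sim\Lambda\varepsilon^2$. Dividing by
$\varepsilon^2$ and passing to the limit gives
\[
  \Lambda+(1+2b^2)^2+\tfrac14\ge\Lambda(1+2b^2).
\]
This is false for large $\Lambda$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proof of Theorem \ref{thm:expected}}
\label{app:expected}

If (i) holds, then (ii) holds with
$p_i\propto\sqrt{(v_i+\tau_i^2)/\kappa_i}$, which is summable because
$\kappa_i\ge1$. If (ii) holds, the single term estimator gives (iii).

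Assume (iii). For $\sigma\in\{-1,1\}^\N$, let $f(\sigma)$ be the value
of $\E(Z^2+K)$ for Gaussian levels with means $\sigma_i\tau_i$. It is
finite. Because the algorithm stops almost surely,
\[
  f(\sigma)=\sup_n\E\big[(Z^2+K)\ind{N_i=0\text{ for all }i>n}\big].
\]
The $n$th expectation depends only on $\sigma_1,\ldots,\sigma_n$, so $f$
is lower semicontinuous in the product topology. By Baire's theorem, one
of the closed sets $\{f\le j\}$ contains a cylinder, obtained by fixing
$\sigma_1,\ldots,\sigma_k$.

Apply Lemma \ref{lem:cube} on this cylinder, and put $\mu_i:=\E N_i$.
Then $\sum_i\mu_i\kappa_i<\infty$ and $\sum_{i>k}\tau_i^2/q_i<\infty$.
Since $N_i$ is an integer, $q_i\le\mu_i(1\wedge(\tau_i^2/v_i))$. Hence
$\sum_{i>k}(v_i\vee\tau_i^2)/\mu_i<\infty$, and (i) follows from the
Cauchy--Schwarz inequality. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
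\section{Proof of Theorem \ref{thm:tail}}
\label{app:tail}

Use Lemma \ref{lem:cube} with no fixed signs. Its left side is at most
$\wvar(Z)$. Since $N_i\kappa_i\le K$, there is a constant $c_*>0$ such
that
\begin{equation}
  q_i\le\E\Big[1\wedge\frac K{c_*2^{\lambda i}}\Big]\quad\text{in (R3)},
  \qquad
  q_i\le\P(K>c_*2^{\lambda i})\quad\text{in (R4)}.
  \label{eq:q}
\end{equation}
As $\rho\le1$ and $\lambda\rho=2\alpha$, both bounds are at most
$c\tau_i^2\E K^\rho$. If $\E K^\rho$ were finite, then
$\sum_i\tau_i^2/q_i$ would diverge. This proves (i).

For (ii), put $y_k:=2^{\lambda k}$. Because $\psi$ is non-increasing,
for any fixed $c>0$ the integral converges if and only if
$\sum_{k\ge1}y_k^{-\rho}/\psi(cy_k)<\infty$.

\subsection*{Necessity}
Take $t=2^{\lambda m}$, so that
$\tau_{m+k}^2=c_1^2t^{-\rho}y_k^{-\rho}$. For fixed $k$, \eqref{eq:q}
gives $\limsup_mq_{m+k}\le\psi(c_*y_k)$. In (R3), this uses the reverse
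Fatou lemma and the identity
$\E[1\wedge(K_t/(yt))]=y^{-1}\int_0^y\P(K_t>xt)\,\mathrm{d}x$. Lemma
\ref{lem:cube} and Fatou's lemma then yield
\[
  c_1^2\sum_{k\ge1}y_k^{-\rho}\Big(\frac1{2\psi(c_*y_k)}-1\Big)_+
  \le\limsup_{t\to\infty}t^\rho\,\wvar(Z_t)<\infty .
\]

\subsection*{Sufficiency}
We first find functions $\phi_k=\phi_k(W)\in[0,1]$, with means $e_k$,
such that
\begin{equation}
  \sum_{k\ge1}y_k\phi_k\le cW\qquad\text{and}\qquad
  \sum_{k\ge1}y_k^{-\rho}/e_k<\infty .
  \label{eq:phi}
\end{equation}
In (R4), take $\phi_k:=\ind{W>y_k}$.

In (R3), let $H(y):=\E(W\wedge y)$, so that
$\sum_ly_l^{1-\rho}/H(y_l)<\infty$. Fix $\epsilon\in(0,1-\rho)$, and put
$a_0:=0$ and $a_k:=\inf_{l\ge k}H(y_l)(y_k/y_l)^\epsilon$ for $k\ge1$.
Then
\[
  \sum_{k\ge1}\frac{y_k^{1-\rho}}{a_k}
  \le\sum_{l\ge1}\frac{y_l^\epsilon}{H(y_l)}
  \sum_{k=1}^ly_k^{1-\rho-\epsilon}
  \le c\sum_{l\ge1}\frac{y_l^{1-\rho}}{H(y_l)}<\infty .
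\]
Also $0<a_k\le H(y_k)$ and $a_{k-1}\le2^{-\lambda\epsilon}a_k$. Since
$H$ is continuous and non-decreasing with $H(0)=0$, there are
$0=z_0<z_1<\cdots$ with $z_k\le y_k$ and $H(z_k)=a_k$. Set
\[
  \phi_k:=\frac{(W\wedge z_k)-(W\wedge z_{k-1})}{y_k}.
\]
Then $\sum_ky_k\phi_k\le W$ and
$e_k\ge(1-2^{-\lambda\epsilon})a_k/y_k$, which gives \eqref{eq:phi}.

Now let $k_m:=\lfloor(\lambda/\gamma-1)m\rfloor$ in (R3) and $k_m:=m$ in
(R4), so that $k_m\to\infty$. Simulate $W$ from the seed, put
$N_{m+k}:=\lceil b_{m+k}\phi_k\rceil$, and define
\[
  X:=X_m+\sum_{i=m+1}^{m+k_m}\frac1{\E N_i}\sum_{j=1}^{N_i}\Delta_i^{(j)} .
\]
Rounding costs nothing in (R4), and at most
$c2^{\gamma(m+k_m)}\le c2^{\lambda m}$ in (R3). By \eqref{eq:Xm},
\eqref{eq:phi} and $b_i\kappa_i\le c2^{\lambda i}$, the cost of $X$ is
at most $c'2^{\lambda m}W$ for a constant $c'$.

We have $N_i\le b_i$ and $\E N_i\ge b_ie_{i-m}$. Hence
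$\E(N_iN_l)/(\E N_i\E N_l)\le1/e_{i-m}$ for $l\ge i$. Conditioning on
$W$, and summing over the added levels,
\begin{align*}
  \var(X)-\var(X_m)
  &\le\sum_i\frac{v_i}{\E N_i}
  +\E\Big(\sum_i\frac{\tau_iN_i}{\E N_i}\Big)^2\\
  &\le\sum_i\frac{\tau_i}{e_{i-m}}\Big(\tau_i+2\sum_{l\ge i}\tau_l\Big)
  \le c2^{-2\alpha m}.
\end{align*}
The squared bias of $X$ is at most $c2^{-2\alpha(m+k_m)}$. Proposition
\ref{prop:mix}, with $\delta=2^{-2\alpha k_m}$ and
$\eta=2^{-2\alpha m}$, gives an unbiased algorithm with worst-case
variance $O(2^{-2\alpha m})$. Let $Z_t$ be this algorithm for the
largest $m$ with $c'2^{\lambda m}\le t$. Then
$\wvar(Z_t)=O(t^{-\rho})$, and $K_t\le tW$ outside an event of
probability $\delta\to0$. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Proofs of Theorem \ref{thm:coupled} and Corollary
\ref{cor:coupled}}
\label{app:coupled}

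\begin{proof}[Proof of Theorem \ref{thm:coupled}]
For the lower bound, put $T=t/\delta$. We may assume that $M(T)>0$. Take
$(z,h)$ from Lemma \ref{lem:dual}, and let $h_a$ and $\Sigma_a$ be the
restrictions to $a$. Choosing $w=\Sigma_a^{-1}h_a$ gives
\[
  h_a^T\Sigma_a^{-1}h_a\le\kappa_a(1-z^2)/T .
\]
The divergence between $N(d_a,\Sigma_a)$ and $N(-d_a,\Sigma_a)$ is
$2d_a^T\Sigma_a^{-1}d_a$. So this bound replaces \eqref{eq:h}, and the
proof of Theorem \ref{thm:main}(i) applies to Gaussian sequences with
covariance $\Sigma$.

For the upper bound, take the design of Condition \ref{cond:round2} for
the budget $t/\delta$. With sums over the sets it uses, put
$t':=t-\sum_a\kappa_a\sim t$. For each such $a$, average
$\lceil t'A_a/(\kappa_a\sum_{a'}A_{a'})\rceil$ copies of
$\sum_iw_i^{(a)}\Delta_i$, and let $X$ be the sum of these averages. It
has cost at most $t$, variance at most $(\sum_aA_a)^2/t'$ and absolute
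bias at most $B(w)$. Proposition \ref{prop:mix} remains valid, because
each $\Delta_i$ can be sampled through a set containing $i$. It gives
the claimed bound.

The equivalence follows from the two bounds as in Appendix
\ref{app:main}, by the sufficiency argument and the first paragraph of
the necessity argument.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:coupled}]
Index the set $\{1,\ldots,k\}$ by $k$. We have
$A(w)\le\sum_i|w_i|s_i$ and $s_i/\tau_i\asymp2^{\lambda i/2}$. Every
design satisfies
\begin{equation}
  |w_i^{(k)}|s_i\le\sqrt{c_0}\,2^{-\gamma(k-i)/2}A_k
  \qquad\text{for }i\le k,
  \label{eq:coord}
\end{equation}
so $|w_i|s_i\le\sqrt{c_0}A(w)$. Also $B(w)\ge|1-w_i|\tau_i$. Using these
two bounds at a level with $2^{\lambda i}\asymp t$ gives
$M(t)\ge ct^{-\rho}$.

We next verify Condition \ref{cond:round2}. Since $\lambda>\gamma$, we
can choose $m=m(t)$ with $2^{\gamma m}=o(t)$ and $t=o(2^{\lambda m})$.
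Fix $k_0$ with $2^{\gamma k_0}\ge c_0^2$. Start from a design attaining
$M(t)$ up to a factor $1+o(1)$, with size $\bar A$. For each $k>m+k_0$,
delete the coordinates of $w^{(k)}$ beyond $m$ and move the remaining
vector to the set $m$. The size does not increase, by the choice of
$k_0$ and the triangle inequality. The weights $w_1,\ldots,w_m$ are
unchanged, so by \eqref{eq:coord} the value of $B$ grows by at most
\[
  \sum_{i>m}\tau_i\Big(1+\frac{\sqrt{c_0}\bar A}{s_i}\Big)
  \le c2^{-\alpha m}+c\bar A2^{-\lambda m/2}=o\big(\sqrt{M(t)}\big).
\]
The sets now in use have total cost $O(2^{\gamma m})=o(t)$, as required.

It remains to decide when $L$ is slowly varying. If $\beta<\gamma$, then
$L(t)\ge ct^{1-\rho}$ with $\rho<1$, so it is not. If $\beta>\gamma$,
then $L\le(\sum_is_i)^2<\infty$, so it is.

Let $\beta=\gamma$, so that $s_i=s$ is constant. We may assume that
$L(t)\to\infty$. Now take $m$ with $2^{2\alpha m}\asymp t$, fix $n$, and
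put
\[
  \phi_i:=1\wedge\frac{(m-n-i)_+}{n},\qquad w^*_i:=\ind{i\le m}.
\]
Products of sequences below are taken coordinatewise. For any design of
any $w$, write $\phi w^{(k)}=\phi_kw^{(k)}+(\phi-\phi_k)w^{(k)}$. Since
$|\phi_i-\phi_k|\le(k-i)/n$ for $i\le k$, \eqref{eq:coord} gives
$A(\phi w^{(k)})\le(1+c/n)A_k$. Hence $A(\phi w)\le(1+c/n)A(w)$.
Moreover,
\[
  A(\phi(1-w))\le\frac{sB(w)}{\tau_{m-n}}
  \le c2^{-\alpha n}\sqrt t\,B(w),\qquad A(w^*-\phi)\le2ns .
\]
Adding the three bounds and optimising over $w$ yields
$A(w^*)\le(1+c/n)\sqrt{L(t)}+2ns$, with $c$ independent of $n$. Finally,
\[
  L(2t)\le A(w^*)^2+2tB(w^*)^2=A(w^*)^2+O(1).
\]
Thus $\limsup_tL(2t)/L(t)\le(1+c/n)^2$ for every $n$, and $L$ is slowly
varying.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
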